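# Selecting Computations with Near-Optimal Regret: Stability and a Quasi-Polynomial Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that pays for Monte Carlo simulations before choosing among $k$ actions faces a metalevel decision problem with exponentially many states. Its regret is the cost of its simulations plus the utility lost by missing the best action. We show that the Bayes-optimal regret can be attained within a factor $1+\varepsilon$ for independent Bernoulli arms with arbitrary integer-parameter Beta priors, or with a common finitely supported prior. Sampling costs may differ between arms. For fixed $\varepsilon$, the running time is quasi-polynomial in $k$, the inverse costs, the prior counts and the input length. The main tool is a stability theorem for independent arms that each offer a fixed sequence of $H$ computations. Changing the probabilities of *every* arm by a factor $1\pm\delta$ changes the optimal regret by a factor $1+\delta\cdot\mathrm{poly}(H,\log M)$, plus $O(1/M)$, as long as that factor is at most 2. Here $M$ bounds $k$, $H$ and the total cost. The proof converts any policy for one model into a policy for the other.

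## 1 Introduction

Many decision procedures estimate the value of each available action by simulation and then act on the estimates. Simulations take time, so the procedure must also decide which ones to run and when to finish. Treating this second, *metalevel* problem by decision theory goes back to information value theory (Howard, 1966) and was developed for search by Russell and Wefald (1991).

Hay, Russell, Tolpin and Shimony (2012) cast the Monte Carlo case as a Bayesian selection problem. They computed the optimal policy for one uncertain Bernoulli arm. For many arms they proposed the blinkered policy, measured its regret experimentally, and named better approximate solutions as the first direction for further work. Other heuristics include the knowledge gradient (Frazier et al., 2008), diffusion approximations (Chick and Frazier, 2012) and learned policies (Callaway et al., 2018). Exact dynamic programming is exponential in the number of arms.

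A separate line of work gives worst-case guarantees. A constant fraction of the optimal utility can be obtained under a sampling budget (Guha and Munagala, 2007; Guha, 2026). Net utility has a polynomial-time approximation scheme when a single computation reveals an arm exactly (Fu et al., 2023; Beyhaghi and Cai, 2023). Chawla et al. (2024) obtain approximation ratios for several richer inspection models. These results do not control regret. When simulations are cheap, the optimal regret is far smaller than the utilities, and a policy can have 99% of the optimal utility with many times the optimal regret.

We give an approximation scheme for the regret itself. It applies from every state of the Bernoulli problem of Hay et al. To our knowledge, no earlier method attains regret within $1+\varepsilon$ of optimal in time subexponential in both the number of arms and the inverse cost. Our scheme is quasi-polynomial with a large exponent, so it is a result about complexity and not a practical algorithm.

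The natural approach is to round the posteriors to a few types and count the arms of each type. The difficulty is the rounding error. Measured in utility, it exceeds the regret being approximated. Measured in probability, it accumulates over the arms, as in simulation lemmas (Kearns and Singh, 2002) and bounds for misspecified priors (Simchowitz et al., 2021). We show that this accumulation can be avoided, even when the true and rounded joint distributions are almost mutually singular.

Section 2 states the main result. Sections 3 and 4 state and prove the stability theorem. Section 5 rounds Bernoulli posteriors, and Section 6 solves the rounded problem. Several ingredients are familiar: rejection sampling, geometric batching, one-arm stopping problems with a prize (Weitzman, 1979; Whittle, 1980), and the approximate closeness of distributions used in differential privacy (Dwork and Roth, 2014).

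## 2 On the regret of selection policies

A *state* is a pair $s=(a,b)$ of nonnegative integers, counting successes and failures. Let $\psi_s(\theta)$ be $\theta^a(1-\theta)^b$ divided by its maximum on $[0,1]$. For a distribution $F$ on $[0,1]$, put
$$Z(s)=\int\psi_s\,dF,\qquad F_s(d\theta)=\psi_s(\theta)F(d\theta)/Z(s).$$

**Definition 1.** *A **Bernoulli selection problem** has $k$ arms and a list of $g$ base priors, each either uniform on $[0,1]$ or finitely supported with rational atoms and weights. Arm $i$ has a base prior $F$ from the list, a state $(a_i,b_i)$ with $Z(a_i,b_i)>0$, and a rational cost $c_i\in(0,1]$. The means $\Theta_i\sim F_{(a_i,b_i)}$ are independent.*

*A policy adaptively buys conditionally independent $\mathrm{Bernoulli}(\Theta_i)$ samples, at price $c_i$ each, and then selects an arm $J$. Its **regret** is*
$$\mathbb E\Big[\max_i\Theta_i-\Theta_J+\text{total cost}\Big].$$
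*The infimum over all policies is $R^*$.*

**Theorem 2.** *Given a Bernoulli selection problem and a rational $\varepsilon\in(0,1/2]$, let the integer $N$ bound the input length, $k$, $1/\varepsilon$, and every $1/c_i$, $a_i+b_i$ and $1/Z(a_i,b_i)$. A randomized policy with regret at most $(1+\varepsilon)R^*$ can be constructed and run in time*
$$\exp\big(g\cdot(\varepsilon^{-1}\log N)^{O(1)}\big).$$

**Example 1** (Beta priors and common priors). *If $F$ is uniform, then $F_{(a,b)}=\mathrm{Beta}(a+1,b+1)$ and $Z(a,b)\ge1/(a+b+1)$. So $g=1$ covers $k$ different Beta priors, and hence every state of the Bernoulli model of Hay et al. If all states are $(0,0)$, then $Z=1$, and $g=1$ covers any common finitely supported prior.*

Hay et al. take the utility of arm $i$ to be a further $\mathrm{Bernoulli}(\Theta_i)$ draw. That adds the same nonnegative constant to every policy's regret, so Theorem 2 also holds under their convention.

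We work with finite models whose computations need not be Bernoulli samples.

**Definition 3.** *In a **finite model** $P$, arm $i$ has a **record** $X_i=(X_{i1},\dots,X_{iH},U_i)$ with finitely supported law $P_i$, where $U_i\in[0,1]$. Different records are independent. A policy may read the first $H\ge1$ entries of each record in order, paying $c_{ih}>0$ for $X_{ih}$. It never reads $U_i$.*

*We write $R_P(\pi)=\mathbb E[\max_iU_i-U_J+\text{cost}]$ and $R_P^*=\min_\pi R_P(\pi)$. The model has **size** $M\ge2$ if $k$, $H$ and $\sum_{i,h}c_{ih}$ are all at most $M$.*

To turn a Bernoulli problem into a finite model, set $t_0=0$ and $t_{h+1}=\lfloor(1+\varepsilon)t_h\rfloor+1$. Let $H$ be the first index with $t_H\ge N^3$. Then $H=O(\varepsilon^{-1}\log N)$ and $t_H\le3N^3$.

Let $X_{ih}$ count the successes in a batch of $d_h=t_h-t_{h-1}$ samples. Round $c_i$ up to the form $(1+\varepsilon)^j/N$, and charge $d_h$ times that price for the batch. Finally let $U_i=\lfloor N^2\Theta_i\rfloor/N^2$. This *batched model* has size $M=6N^4$.

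**Lemma 4.** *The batched model $P$ satisfies $R_P^*\le(1+\varepsilon)^2R^*+O(N^{-2})$. A policy $\pi$ for $P$ has regret at most $R_P(\pi)+N^{-2}$ in the original problem.*

*Proof.* Take an original policy with regret at most $\min(1,R^*+N^{-2})$. It uses at most $N$ samples on average, so stopping it after $N^3$ samples adds at most $N^{-2}$ to its regret.

Serve its requests from batches, presenting each batch in uniformly random order. If $t_h<t\le t_{h+1}$, then $t_{h+1}\le(1+\varepsilon)t$. Thus batching and rounding the prices each cost a factor of at most $1+\varepsilon$. Rounding the utilities changes any regret by at most $N^{-2}$. □

## 3 Stability of the optimal regret

**Definition 5.** *Two finite models $P,Q$ with the same costs are **$\delta$-close** if $P_i(x)\ge(1-\delta)Q_i(x)$ and $Q_i(x)\ge(1-\delta)P_i(x)$ for all arms $i$ and records $x$.*

A change of measure bounds the ratio of their optimal regrets by $(1-\delta)^{-k}$. In fact the number of arms matters only through its logarithm.

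**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $P,Q$ be $\delta$-close finite models of size $M$, let $L=H+\lceil\log_2M\rceil$, and suppose $C\delta L^5\le1$. For every policy $\pi$ there is a randomized policy $\pi'$ with*
$$R_P(\pi')\le(1+C\delta L^5)\,R_Q(\pi)+C/M.$$
*For rational data, $\pi'$ uses at most $L$ runs of $\pi$ and additional time polynomial in $L$ and the explicit description of $P$, $Q$ and $\delta$.*

Some dependence on $\log M$ is necessary.

**Example 2.** *Take $n+2$ arms with fair $\{0,1\}$ utilities, $H=1$, $M=8^n$, and all costs $1/M$. Computation reveals the utility of each of the first $n$ arms and says nothing about the other two. The optimal regret is $2^{-n}/4+O(n/M)$. Now raise the probability of utility zero to $(1+\delta)/2$ on the first $n$ arms. This $\delta$-close model has optimal regret at least $(1+\delta)^n2^{-n}/4$.*

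Through the end of Section 4, $\delta L^5$ is below a small absolute constant. Put $\beta=(1-\delta)^{-2}\le2$. The conditional laws of a record under $P_i$ and $Q_i$, given any prefix, agree within a factor $\beta$.

Call an event *rare* if its probability is $O(M^{-2})$. Realized regret is at most $M+1$, so a rare event contributes $O(1/M)$ to it. We use the Chernoff bound in this form: a sum of independent $[0,1]$ variables with mean $O(L)$ is $O(L)$, except with probability $e^{-10L}$. A union of $O(L^3)$ such exceptions is rare.

The policy $\pi'$ will show $\pi$ virtual records with law $Q$, built from the real ones.

**Definition 7.** *The **virtual record** $Y_i$ is built entry by entry from $X_i\sim P_i$, counting $U_i$ as entry $H+1$. While the arm is attached, with common prefix $x$, the next real entry $e$ is copied with probability*
$$(1-\delta)^2\,Q_i(e\mid x)/P_i(e\mid x)\ \in[1-4\delta,1].$$
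*Otherwise the arm **detaches**, and all of $Y_i$ after $x$ is drawn from $Q_i(\cdot\mid x)$ with fresh randomness.*

A policy can produce the first $H$ entries on demand. Entry $H+1$ is used only in the analysis. For a function $f\ge0$ of arm $i$'s record, define
$$\Gamma f(x)=\sum_{h=0}^H\mathbb E_Q[f\mid x_1,\dots,x_h].$$

**Lemma 8.** *Let $\delta'=4\delta(H+1)$.*

*(a) $Y_i\sim Q_i$. Given $X_i$, or given $Y_i$, arm $i$ detaches with probability at most $\delta'$.*

*(b) $\mathbb E[f(X_i)\mathbf 1\{i\text{ detaches}\}\mid Y_i]\le8\delta\,\Gamma f(Y_i)$. The same holds with $X_i$ and $Y_i$ exchanged.*

*(c) Let $J$ be a function of $Y=(Y_1,\dots,Y_k)$ and independent randomness. For any sets $E_i$ of records with positive probability,*
$$\Pr(J\text{ detaches}\mid X_i\in E_i\text{ for all }i)\le2\delta'+4\delta'\sum_iP_i(E_i^c).$$

*Proof.* An attached step copies the value $e$ with probability $(1-\delta)^2Q_i(e\mid x)$. With the remaining probability it detaches and draws from $Q_i$. So $Y_i\sim Q_i$, independently of the time of detachment.

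Let records $x,y$ share a prefix $u$ of length $h$. The probability that $X_i=x$, $Y_i=y$ and detachment occurs at entry $h+1$ is at most
$$4\delta\,\min\{P_i(u),Q_i(u)\}\,P_i(x\mid u)\,Q_i(y\mid u).$$
Dividing by $Q_i(y)$ or $P_i(x)$ and summing gives (a) and (b).

For (c), the arms remain independent under the conditioning. Put $p_i=P_i(E_i^c)$. The event $\{X_i\in E_i,\ Y_i\notin E_i\}$ requires detachment, so by (a)
$$\Pr(Y_i\notin E_i\mid X_i\in E_i)\le\min\Big\{\delta',\frac{2\delta'p_i}{1-p_i}\Big\}\le4\delta'p_i.$$
If $Y_i=y\in E_i$, then never detaching implies $X_i\in E_i$. Hence
$$\Pr(i\text{ detaches}\mid Y_i=y,\ X_i\in E_i)\le\delta'/(1-\delta')\le2\delta'.$$
Sum the first bound over all arms, and apply the second to $J$ given $Y$. □

## 4 The transferred policy

Running $\pi$ on virtual records can go wrong in two ways. A detached arm may be better than its virtual copy, or the arm that $\pi$ selects may itself be detached. We prepare a remedy for each.

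Let $\mathcal U$ consist of $0$ and all possible utility values. The *floor* $\lambda$ is the least element of $\mathcal U$ with $\sum_iQ(U_i>\lambda)\le10L$. It has two properties.

- For an absolute constant $K_0$, the $Q$-probability that more than $K_0L$ utilities exceed $\lambda$ is at most $e^{-10L}$.
- If $\lambda>0$, then $\sum_iQ(U_i\ge\lambda)>10L$. So, except with probability $e^{-5L}$, some arm that never detaches has $U_i\ge\lambda$.

The *scales* $A$ are the powers of two in $[1/(2M),4M]$. The *weights* $q$ are the powers of two in $[1/(2M^2),1]$. There are $O(L)$ of each.

### 4.1 Screening an arm

Fix a scale $A$, a weight $q$ and a level $t\in\mathcal U$. After $h$ entries of arm $i$, put
$$z_{ih}=q\,\mathbb E_Q[(U_i-t)^+\mid\text{first }h\text{ entries}].$$
Consider the one-arm stopping problem
$$v_i(t)=\min_\tau\mathbb E_Q\Big[\sum_{h\le\tau}c_{ih}+\min(A,z_{i\tau})\Big].\tag{1}$$
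Let $K_1=2K_0+30$. Let $t_{A,q}$ be the least $t\ge\lambda$ in $\mathcal U$ with $\sum_iv_i(t)\le K_1LA$. It exists because the sum vanishes at $t=\max\mathcal U$.

The *$(A,q)$-screen* of arm $i$ is an optimal stopping time $\tau$ for (1) at $t=t_{A,q}$. It never buys an entry costing more than $A$. Its *burden* is the following function of the record:
$$B_i^{A,q}=\frac{\sum_{h\le\tau}c_{ih}+\max_{\tau\le h\le H}\min(A,z_{ih})}{(H+1)A}\in[0,1].$$
The process $\min(A,z_{ih})$ is a $Q$-supermartingale. Bounding the maximum by a sum therefore gives $\mathbb E_QB_i^{A,q}\le v_i(t_{A,q})/A$. Apply the Chernoff bound to the burdens, and separately to each summand of $\Gamma$. Outside a rare event, for all $A$ and $q$,
$$\sum_iB_i^{A,q}(X_i)=O(L),\qquad\sum_i\Gamma B_i^{A,q}(Y_i)=O(L^2).\tag{2}$$

The screens do not depend on $\pi$. The next lemma shows that they nevertheless suit whichever arm $\pi$ selects.

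At the end of a run of $\pi$ under $Q$, define:

- $G(t)$, the posterior probability that $U_J\le t$;
- $w$, the posterior expectation of $\max_iU_i-U_J$;
- $\hat A$, the least scale that is at least $w$ plus the cost paid.

Note that $\mathbb E\hat A\le2R_Q(\pi)+1/M$.

**Lemma 9.** *Except on a rare set of runs, for all $u\in[\lambda,1]$,*
$$\int_\lambda^uG(t)\,dt\le M^{-2}+2\sum_qq\,(u-t_{\hat A,q})^+.\tag{3}$$

*Proof.* Fix $A,q$ with $t_{A,q}>\lambda$, and let $t\ge\lambda$ be the predecessor of $t_{A,q}$ in $\mathcal U$. Then $\sum_iv_i(t)>K_1LA$. We show that $\hat A=A$ and $G(t)\ge q$ are unlikely to hold together.

During the run, let $Au_i$ be the optimal remaining value of (1), at level $t$, from the current prefix of arm $i$. Then $u_i\in[0,1]$. If the next entry costs $\kappa A$ and changes $u_i$ to $u_i'$, optimality gives $u_i\le\kappa+\mathbb Eu_i'$. Therefore
$$e^{-\kappa}\,\mathbb E(1-u_i'/2)\le e^{-\kappa}(1+\kappa)(1-u_i/2)\le1-u_i/2.$$
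So $e^{-\text{cost}/A}\prod_i(1-u_i/2)$ is a supermartingale.

Let $z_i$ be the final value of $z_{ih}$ at level $t$, and let $W=\text{cost}+\sum_i\min(A,z_i)$. Since $1-u/2\ge e^{-u}$ on $[0,1]$,
$$\mathbb E\,e^{-W/A}\le e^{-K_1L/2}.\tag{4}$$

Suppose $\hat A=A$ and $G(t)\ge q$. Let $n_\lambda$ count the utilities above $\lambda$. The arms are independent given the run, so
$$\sum_{i\ne J}z_i\le\sum_{i\ne J}\mathbb E\big[(U_i-t)^+\mathbf 1\{U_J\le t\}\mid\text{run}\big]\le K_0L\,w+k\,Q(n_\lambda>K_0L\mid\text{run}).$$
By Markov's inequality, the last term is at most $1/(2M)\le A$ outside one rare event. Then $W\le(K_0L+3)A$, which has probability at most $e^{-10L}$ by (4).

Take a union bound over $A$ and $q$. Outside a rare event, $G(t)<q$ for every weight $q$ and every real $t\in[\lambda,t_{\hat A,q})$. Choosing the largest weight not exceeding $G(t)$, if there is one, gives
$$G(t)\le M^{-2}+2\sum_qq\,\mathbf 1\{t\ge t_{\hat A,q}\}\qquad(t\ge\lambda).$$
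Integrating proves (3). □

### 4.2 Searching for a replacement

Call a prefix of arm $i$ *$A$-safe* if $\mathbb E_P[(\lambda-U_i)^+\mid\text{prefix}]\le A$. The *$A$-test* is a stopping rule that, from every prefix, maximizes
$$\mathbb E_P[A\,\mathbf 1\{\text{stop at an }A\text{-safe prefix}\}-\text{further cost}].$$

The *search* starts at the beginning of every real record and goes through the scales in increasing order. At scale $A$ it applies the $A$-test to arms $1,\dots,k$ in turn, resuming each arm where the search last left it. It returns the first arm $J'$ whose test stops at a safe prefix. It terminates because every prefix is safe when $A\ge1$.

Let $S$ be the cost of the search plus $(\lambda-U_{J'})^+$. This is a function of the real records $X$ alone.

**Lemma 10.** *If $J$ is the arm that $\pi$ selects on the virtual records, then*
$$\mathbb E[S\,\mathbf 1\{J\text{ detaches}\}]\le O(\delta L^3)R_P^*+O(1/M).$$

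*Proof.* We first bound $\mathbb ES$. Condition on the history of the search when it enters scale $A$, and let $p_i$ be the probability that arm $i$'s test succeeds. The test has nonnegative value, so its expected cost is at most $Ap_i$. The expected cost of this scale is thus at most $A\sum_ip_i\prod_{j<i}(1-p_j)\le A$. Any arm returned has expected shortfall at most $A$.

If every test fails, each arm is at an unsafe prefix where the test has value zero. For any continuation, $A$ times the probability that arm $i$ ends at a safe prefix is then at most the expected further cost spent on it. Selecting an unsafe arm incurs expected shortfall above $A$. So every continuation has expected further cost plus shortfall at least $A$.

Revealing the search's observations for free cannot hurt an optimal policy. Also, shortfall is at most selection loss when $\max_iU_i\ge\lambda$. Consequently
$$A\Pr(\text{the search passes scale }A)\le R_P^*+e^{-5L}.$$
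Summing over scales gives $\mathbb ES\le O(L)R_P^*+O(1/M)$.

Now split $S$ according to the scale and the arm $j$ being tested. There are $O(M^2)$ terms, each of the form
$$f(X_j)\prod_{i\ne j}\mathbf 1\{X_i\in E_i\},\qquad0\le f\le M+1.$$
The terms with $\prod_{i\ne j}P_i(E_i)<M^{-4}$ have total expectation $O(1/M)$. For any other term, $\sum_{i\ne j}P_i(E_i^c)\le4\ln M$. Apply Lemma 8(c), taking $E_j$ to be each single record in turn. Restricting such a term to the event that $J$ detaches multiplies its expectation by $O(\delta L^2)$. □

### 4.3 The policy and its regret

**Definition 11.** *An **attempt** starts at the beginning of every record and proceeds as follows.*

1. *Run $\pi$ on virtual records, obtaining $J$, $G$, $w$ and $\hat A$. A real entry is read only when $\pi$ requests it while the arm is attached. Let $D$ be the set of arms that detached during this run.*
2. *If $J\in D$ and $G(\lambda)<1/2$, fail.*
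3. *For each $i\in D$, read enough of its real record to complete the $(\hat A,q)$-screens for all $q$. Let $h_i$ be the number of its real entries read in this attempt. If $z_{ih_i}\ge\hat A$ for any of these screens, fail.*
4. *If $J\notin D$, select $J$. Otherwise run the search and select $J'$.*

*The **transferred policy** $\pi'$ makes attempts with fresh randomness until one succeeds, reusing real entries already bought. After $L$ failures it selects arbitrarily.*

*Proof of Theorem 6.* The *charge* of an attempt is the cost of all real entries it reads, plus its selection loss if it succeeds. We first bound the expected charge of a single attempt.

Let $V=\max_{i\notin D}U_i$, with $V=0$ if there is no such arm. Let $T=\max(U_J,\lambda)$ if $J\notin D$, and $T=\lambda$ otherwise. The event $\{J\notin D,\ V<\lambda\}$ is rare. Outside it, the charge is at most the sum of four terms:

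- (I) the cost of step 1, plus $(V-U_J)\mathbf 1\{J\notin D\}$;
- (II) $(V-\lambda)^+\mathbf 1\{J\in D,\ G(\lambda)\ge1/2\}$;
- (III) the cost of step 3, plus $\sum_{i\in D}(U_i-T)^+$ if the attempt succeeds;
- (IV) $S\,\mathbf 1\{J\in D\}$.

Given everything the attempt has seen, the real records are independent, each with law $P_i$ conditioned on its read prefix.

*Term (I).* Let $\bar G(t)$ be the virtual posterior probability that some arm other than $J$ exceeds $t$. Then $w=\int_0^1G(t)\bar G(t)\,dt$.

For $i\notin D$, the real and virtual prefixes agree, so their posterior probabilities agree within a factor $\beta$. We also have
$$1-\prod_i(1-p_i)\le\beta\Big(1-\prod_i(1-p_i/\beta)\Big)\qquad(0\le p_i\le1),$$
as one sees by retaining each of a family of independent events with probability $1/\beta$. So, after step 1, the real probability that an arm outside $D\cup\{J\}$ exceeds $t$ is at most $\beta\bar G(t)$.

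When $J\notin D$, the conditional expectation of $V-U_J$ is therefore at most $\beta^2w$. Step 1 costs no more than the virtual run. Hence (I) has expectation at most $\beta^2R_Q(\pi)$.

*Term (II).* On this event, the conditional expectation of $(V-\lambda)^+$ is at most $\beta\int_\lambda^1\bar G(t)\,dt\le2\beta w$. Given $Y$ and the randomness of $\pi$, arm $J$ detaches with probability at most $\delta'$. So (II) has expectation $O(\delta L)R_Q(\pi)$.

*Term (III).* Condition on everything seen through step 3. Suppose the attempt has not failed and (3) holds. For $t\ge\lambda$ we have $\Pr(T\le t)\le2G(t)$. This follows from closeness when $J\notin D$, and from $G(\lambda)\ge1/2$ otherwise. By (3) and closeness for arm $i\in D$,
$$\mathbb E(U_i-T)^+\le4M^{-2}+8\sum_qz_{ih_i},$$
where each $z_{ih_i}$ belongs to the $(\hat A,q)$-screen. All these screens are complete and all these values are below $\hat A$.

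Thus, whenever (3) holds and whether or not the attempt fails, the conditional expectation of (III) is at most
$$4/M+8(H+1)\hat A\sum_q\sum_iB_i^{\hat A,q}(X_i)\,\mathbf 1\{i\text{ detaches}\}.$$
It is also always at most $2M$.

Now condition on $Y$ and the randomness of $\pi$, which determine $\hat A$. By Lemma 8(b) and (2), the double sum has conditional expectation $O(\delta L^3)$ outside a rare event. So (III) has expectation $O(\delta L^4)R_Q(\pi)+O(1/M)$.

*Term (IV)* is bounded by Lemma 10. Altogether, the expected charge is at most
$$(1+O(\delta L^4))R_Q(\pi)+O(\delta L^3)R_P^*+O(1/M).\tag{5}$$

*Failures.* A small average failure probability would not suffice, since failures might concentrate on expensive records. We therefore bound it given $X$.

Let $f_i$ indicate that $Q(U_i>\lambda\mid\text{prefix})>1/2$ at some readable prefix of record $i$. Doob's maximal inequality gives $\sum_i\mathbb E_Qf_i\le20L$. Failure in step 2 requires a detached arm with $f_i(Y_i)=1$. By Lemma 8(b), its probability given $X$ is at most $8\delta\sum_i\Gamma f_i(X_i)$. By the Chernoff bound, this is $O(\delta L^2)$ outside a rare set of $X$.

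Failure in step 3 requires a detached arm with $B_i^{A,q}(X_i)\ge1/(H+1)$ for some $A,q$. By (2), there are $O(L^4)$ arms with this property outside a rare set of $X$. Each detaches with probability at most $\delta'$.

Hence, outside a rare set of $X$, an attempt fails with conditional probability at most $p=O(\delta L^5)\le1/2$.

Given $X$, the attempts are independent and identically distributed. So $R_P(\pi')$ is at most (5) divided by $1-p$, plus $2^{-L}+O(1/M)$. Substituting $R_P^*\le R_P(\pi')$ and rearranging proves the bound. The screens and tests are computed by backward induction on single arms, which gives the running time. □

## 5 Rounding Bernoulli posteriors

Return to the batched model $P$, with $L=H+\lceil\log_2M\rceil$. Set
$$\delta=1/\lceil CL^5/\varepsilon\rceil,\qquad\zeta=N^{-K},$$
where $K$ is a sufficiently large absolute integer. Let $\Lambda$ be the least integer with
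$$2^{-\Lambda}\le\zeta(\zeta/4)^{H+1}/N,$$
and put $\gamma=1/\lceil208(H+1)\Lambda/\delta\rceil$. Each of $H$, $1/\delta$, $\Lambda$ and $1/\gamma$ is polynomial in $\varepsilon^{-1}\log N$.

**Definition 12.** *The **window** of a state $s$ is the closed interval $I_s=\{\theta:\psi_s(\theta)\ge2^{-\Lambda}\}$.*

*Put $j(a)=\lfloor\log_{1+\gamma}a\rfloor$, with $j(0)=-\infty$. The **class** of $(a,b)$ is determined by $j(a)$, $j(b)$ and, if $a,b\ge1$, the third label*
$$\lfloor\log_{1+\gamma/\sigma}(a/b)\rfloor,\qquad\text{where }\sigma=\big\lceil(1+\gamma)^{\min(j(a),j(b))/2}\big\rceil.$$
*In each class we fix a **representative** with the least $a+b$.*

There are many classes, but few are relevant at any one utility level.

**Lemma 13.** *Let $\omega=26\gamma\Lambda$.*

*(a) If $s,s'$ are in the same class, then $e^{-\omega}\le\psi_{s'}/\psi_s\le e^{\omega}$ on $I_s\cup I_{s'}$.*

*(b) For each $\theta\in[0,1]$, the states with $a+b\le4N^3$ whose windows contain $\theta$ lie in $O(\Lambda\gamma^{-3}\log^2N)$ classes.*

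*Proof.* Write $s=(a,b)$, $s'=(a',b')$ and $\Delta_s=-\ln\psi_s$. If $a=0$ or $b=0$, then $\Delta_{s'}=\nu\Delta_s$ with $|\nu-1|\le\gamma$. This gives (a), and there are only $O(\gamma^{-1}\log N)$ such classes in (b).

Assume $a,b\ge1$. Put $p=a/(a+b)$ and $y=\ln(\theta/p)$. Using $-\ln(1-x)\ge x$,
$$\Delta_s(\theta)=-ay+b\ln\frac{1-p}{1-\theta}\ge a(e^y-1-y)\ge\frac a4\min(y^2,|y|).$$
This and its mirror image show that, on $I_s$,
$$\Big|\ln\frac\theta p\Big|\le\frac{4\Lambda}{\sqrt a},\qquad\Big|\ln\frac{1-\theta}{1-p}\Big|\le\frac{4\Lambda}{\sqrt b}.\tag{6}$$

For (a), suppose $j(a)\le j(b)$; the other case is symmetric. The labels give $b'=\nu b$ and $a'=\nu a+\xi$, where $|\nu-1|\le\gamma$ and $|\xi|\le\nu a\gamma/\sigma\le3\gamma\sqrt a$. Then
$$\Delta_{s'}(\theta)-\Delta_{s'}(p)=\nu\Delta_s(\theta)-\xi y.$$
By (6), the right side is within $13\gamma\Lambda$ of $\Delta_s(\theta)$ on $I_s$. In particular it is positive at both endpoints. The convex function $\Delta_{s'}$ therefore attains its minimum, zero, inside $I_s$. It follows that $0\le\Delta_{s'}(p)\le13\gamma\Lambda$, and so $|\Delta_{s'}-\Delta_s|\le\omega$ on $I_s$. Exchange $s$ and $s'$ to cover $I_{s'}$.

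For (b), there are $O(\gamma^{-2}\log^2N)$ choices of the first two labels, and they determine $\sigma$. By (6), $\ln(a/b)$ is within $16\Lambda/\sigma$ of $\ln(\theta/(1-\theta))$. This leaves $O(\Lambda/\gamma)$ choices for the third. □

The *rounded model* $Q$ has the same costs as $P$ and generates each arm as follows.

1. Start with $r_0=(a_i,b_i)$. At every stage, let $s_h$ be the representative of the class of $r_h$.
2. Draw $X_{ih}$ from the predictive distribution of $d_h$ samples under $F_{s_{h-1}}$, and put $r_h=s_{h-1}+(X_{ih},d_h-X_{ih})$.
3. After $H$ entries, draw $\Theta_i\sim F_{s_H}$ and round it to $U_i$ as before.

Taking representatives preserves which counts are zero, so these posteriors exist. It never increases $a+b$, so all states have $a+b\le4N^3$.

**Lemma 14.** *One can compute, in time $N^{O(H)}$, finite models $P^\circ,Q^\circ$ that are $\delta$-close and satisfy*
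$$|R_P(\pi)-R_{P^\circ}(\pi)|+|R_Q(\pi)-R_{Q^\circ}(\pi)|=O(N^{-2})$$
*for every policy $\pi$. Moreover, with $Q$-probability $1-O(N^{-2})$, every $\Theta_i$ lies in all the windows $I_{s_0},\dots,I_{s_H}$ of its arm.*

*Proof.* Fix an arm. The predictive probability of any particular transition from $s_{h-1}$ to $r_h$ is at most $Z(r_h)/Z(s_{h-1})$. This is because $\psi_{s_{h-1}}$ times a binomial probability is proportional to $\psi_{r_h}$ and bounded by one. So, except with $Q$-probability $O(HN^3\zeta)$, we have $Z(r_h)\ge\zeta Z(s_{h-1})$ for all $h$.

On this event, the following facts hold by induction on $h$:

- $Z(r_h)\ge(\zeta/4)^h/N$, so $F_{r_h}$ gives its window mass at least $1-\zeta$.
- By Lemma 13(a), $Z(s_h)\ge e^{-\omega}(1-\zeta)Z(r_h)\ge Z(r_h)/4$.
- Hence $F_{s_h}$ also gives its window mass at least $1-\zeta$, and $Z(r_h)\ge e^{-\omega}(1-\zeta)Z(s_h)$.

For every measurable $f$ with values in $[0,1]$, it follows that
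$$\int f\,dF_{r_h}\le e^{2\omega}\int f\,dF_{s_h}+O(\zeta),\tag{7}$$
and likewise with $r_h$ and $s_h$ exchanged.

Define a hybrid law $Q^h$ as follows. Generate the first $h$ entries as in $Q$, draw $\Theta_i\sim F_{s_h}$, and generate the remaining batches from $\Theta_i$. Put $Q^{-1}=P$, and note that $Q^H=Q$. By Bayes' rule, $Q^{h-1}$ differs from $Q^h$ only in using $F_{r_h}$ in place of $F_{s_h}$.

Apply (7) repeatedly, using $2\omega(H+1)\le\delta/4$. For any two hybrids and any event $E$,
$$Q^h(E)\le e^{\delta/4}Q^{h'}(E)+\eta,\qquad\eta=O(H^2N^3\zeta).\tag{8}$$
Under $Q^h$, the event $\Theta_i\notin I_{s_h}$ has probability $O(HN^3\zeta)$. So (8) and a union bound prove the claim about windows, for $K$ large enough.

Next, let $E$ be the set of records with $Q_i(x)<(1-\delta/2)P_i(x)$. By (8), $P_i(E)\le e^{-\delta/4}P_i(E)+\eta$. Thus $E$ has mass $O(\eta/\delta)$ under both laws. The same is true with $P_i$ and $Q_i$ exchanged.

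Condition both laws on avoiding these two sets, obtaining $P_i^\circ$ and $Q_i^\circ$. Since $1/\delta=N^{O(1)}$ independently of $K$, a large $K$ makes the removed mass at most $\min\{\delta/2,\ 1/(kMN^2)\}$. The first bound gives $\delta$-closeness, and the second gives the comparison of regrets. Each table has $N^{O(H)}$ entries, all rational and exactly computable. □

A policy designed for $P^\circ$ or $Q^\circ$ is understood to stop if it meets a prefix outside that model's support.

## 6 The approximation scheme

### 6.1 Solving the rounded model

The *type* of an arm in $Q$ consists of its base prior, its rounded price, the number $h$ of entries read, and the state $s_h$. The type determines the law of the rest of the record, including the utility.

**Lemma 15.** *A policy $\pi$ with $R_Q(\pi)\le R_Q^*+O(N^{-2})$ can be computed in time $\exp(g(\varepsilon^{-1}\log N)^{O(1)})$.*

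*Proof.* Consider the following pruned decision process. Initially and after each computation, find the remaining arm whose window has the highest lower endpoint. Discard every arm whose window lies strictly below that endpoint. Call the arm just found the *heir* of each arm so discarded. Discarded arms can be neither read nor selected.

The multiset of remaining types is a Markov state for maximizing expected utility minus cost, which is equivalent to minimizing regret. All remaining windows contain one common point, namely that highest lower endpoint. There are $N^{O(1)}$ possibilities for this point.

By Lemma 13(b), each such point is compatible with at most
$$m=O(gH^2\Lambda\gamma^{-3}\log^2N)$$
types. So there are at most $N^{O(1)}(k+1)^m$ states. The process lasts at most $kH$ steps, and backward induction solves it exactly in the stated time.

It remains to show that pruning loses little. A pruned policy can imitate an optimal policy for $Q$. When an arm is discarded, it draws the rest of that arm's record internally, from the conditional law and at no cost. The resulting composite records have law $Q$.

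If the imitated policy selects a discarded arm, the pruned policy follows the chain of heirs to a remaining arm and selects that. By Lemma 14, with probability $1-O(N^{-2})$ all composite means lie in all their windows. Then the means increase along the chain. The last arm was never discarded, so its composite utility is its actual utility. The imitation therefore loses $O(N^{-2})$ in expectation. □

### 6.2 Returning to the original problem

*Proof of Theorem 2.* First compute the regret of selecting immediately, which requires only integrating piecewise polynomials. If it is at most $1/N$, selecting immediately is optimal, because every sample costs at least $1/N$. Otherwise $R^*\ge1/N$.

Our choice of $\delta$ gives $C\delta L^5\le\varepsilon$. Apply Theorem 6 to transfer an optimal policy for $P^\circ$ to $Q^\circ$. With Lemmas 4 and 14, this shows
$$R_Q^*\le(1+\varepsilon)R_P^*+O(N^{-2})\le(1+\varepsilon)^3R^*+O(N^{-2}).$$
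This first transfer is needed only in the analysis.

The algorithm computes $\pi$ by Lemma 15 and transfers it from $Q^\circ$ to $P^\circ$ by Theorem 6. By Lemmas 14 and 4, the resulting policy has regret at most
$$(1+\varepsilon)^4R^*+O(N^{-2})$$
in the original problem. Since $N^{-2}\le\varepsilon R^*$, this is $(1+O(\varepsilon))R^*$. Dividing $\varepsilon$ by an absolute constant, and enlarging $N$ accordingly, gives the stated ratio.

The tables and the transfer take time $N^{O(H)}$, which is within the bound of Lemma 15. □

## 7 Conclusion

Near-optimal control of Bernoulli simulations with Beta priors does not require time exponential in the number of arms. After rounding, only polylogarithmically many types of arm remain in contention at once. The stability theorem shows that this rounding has little effect on regret, even when the regret is much smaller than the rounding of the posterior means.

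Three questions remain open here. The first is whether the running time can be made polynomial. The second is whether a scheme exists when all $k$ arms have unrelated priors: Theorem 6 allows such priors, but our count of types does not. The third is whether a similar stability theorem holds in game trees, where one floor no longer separates a few contenders from the rest.
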